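# Two-Sequence Accelerated Mirror Descent: A Nearly 1/N Lower Bound for Every Predetermined Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Wang and Gu (2018) derive a two-sequence algorithm, ASMD, from a continuous-time dynamics, and add a third sequence to recover acceleration when the noise vanishes. We show that no predetermined tuning of ASMD can replace this sequence. For every horizon $N$ and every nonnegative schedule of weights and step sizes fixed in advance, we construct an $L$-smooth convex problem on a polytope of diameter at most $R$ in $\mathbb R^N$. With exact gradients, every convex combination of the iterates has error $\Omega(LR^2/(N\log^{20}N))$. The distance generating function is the squared Euclidean norm plus a linear term, and a three-sequence method has error $O(LR^2/N^2)$ on the same problem. The exponent of $N$ in the lower bound is optimal.

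## 1 INTRODUCTION

Let $f$ be convex and $L$-smooth, and let $h$ be 1-strongly convex on a closed convex set $\mathcal X$. Write $h^*(y)=\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$. To minimize $f$ over $\mathcal X$, Algorithm 2 of Xu, Wang and Gu (2018), called ASMD, starts from $y_0=0$, $x_0=\nabla h^*(0)$ and iterates

$$v_k=\nabla h^*(y_k),\qquad A_{k+1}x_{k+1}=A_kx_k+(A_{k+1}-A_k)v_k,\qquad y_{k+1}=y_k-\eta_k\,g_{k+1}. \tag{1.1}$$

Here $g_{k+1}$ is an unbiased estimate of $\nabla f(x_{k+1})$ with variance at most $\sigma^2$. A *schedule* is any deterministic choice of $0<A_0\le A_1\le\cdots$ and $\eta_k\ge0$, made without seeing the problem. It may depend on the horizon and on the problem constants.

Xu et al. take $A_k\asymp k^2$ and $\eta_k\asymp k^{-1/2}$. They observe in their Remark 5.5 that the resulting bound does not become $O(1/k^2)$ when $\sigma=0$, and their Algorithm 3 adds a third sequence for this reason.

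It is natural to try a better schedule instead. For $\mathcal X=\mathbb R^d$ and $h=\frac12\|\cdot\|^2$, recursion (1.1) is the heavy-ball method with time-varying parameters, and gradient descent is a limiting case. In that setting, step sizes alone improve the rate to $N^{-1.271}$ (Altschuler and Parrilo, 2025). We show that no polynomial improvement over $1/N$ holds throughout the class of problems considered by Xu et al.

**Our Contributions:**

- For every schedule, we prove a noise-free lower bound $\Omega(LR^2/(N\log^{20}N))$. It holds for the last iterate, the best iterate and every average of iterates. The instance depends on the schedule and on $N$. Its Bregman divergence is exactly $\frac12\|x-x'\|^2$.
- We extend the bound to unconstrained problems, with $h$ a smooth and strongly convex function that depends on the schedule.
- We give a schedule with error $O(LR^2/N+\sigma R/\sqrt N)$ whenever the initial gap is $O(LR^2)$. So the best exponent of the deterministic term is exactly 1.

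Section 2 discusses earlier work and Section 3 sets up the tools. Section 4 states the results, Section 5 builds the hard instance, and Section 6 concludes.

**Notation** Norms are Euclidean or Hilbert norms, $\Pi$ denotes projection, and $u_+=\max(u,0)$. The letters $c,C$ without subscripts denote positive absolute constants that may change from line to line.

## 2 RELATED WORK

Recursions of type (1.1) also appear as quasi-monotone methods (Nesterov and Shikhman, 2015) and as anytime online-to-batch conversion (Cutkosky, 2019). Cutkosky obtains acceleration by adding optimism.

Most lower bounds concern the unconstrained Euclidean case. For heavy ball with constant parameters, Lessard et al. (2016) found a cycling example, and Goujaud et al. (2025) proved that no tuning accelerates. The closest work to ours is Ma and Zhang (2026), who rule out $O(N^{-2})$ for arbitrary predetermined heavy-ball parameters. For gradient descent, Ma and Chen (2026), Ye and Liu (2026) and Jeong and Hong (2026) proved successively stronger bounds, ending at the silver exponent $\log_2(1+\sqrt2)\approx1.2716$. No lower bound in that setting can have a smaller exponent. Randomized heavy-ball schedules attain $O(N^{-3/2})$ there (He and Zhang, 2026).

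Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) prove lower bounds of order $1/N$ under relative smoothness. Those results concern problem classes on which acceleration fails in general. Our instances admit the rate $1/N^2$, so the obstruction lies in the recursion.

We borrow three ideas. Passing the error along a chain of blocks, triggered at selected long steps, follows Ma and Chen (2026). Sustaining an oscillation through discretization error is the mechanism behind the heavy-ball cycles above. The last step uses the sparsity argument known for Frank–Wolfe methods (Jaggi, 2013). The new ingredient is a travelling wave that gains height from discretization however irregular the schedule is.

## 3 PRELIMINARIES

### 3.1 A Schedule as a Continuous-time Dynamics

With exact gradients, (1.1) is an exact solution of

$$\mathrm d(Ax)=v\,\mathrm dA,\qquad v=\nabla h^*(y),\qquad \mathrm dy=-\nabla f(x)\,\mathrm dT, \tag{3.1}$$

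where $A(t)$ and $T(t)$ are continuous and nondecreasing, $T(0)=0$, and they increase alternately. During a *drift*, $A$ moves from $A_k$ to $A_{k+1}$, while $y$ and the *velocity* $v$ stay fixed. During a *kick*, $T$ increases by $\eta_k$, while $x$ stays fixed. Thus (3.1) is the noise-free dynamics (4.8) of Xu et al. with staircase scaling functions. Only the velocities during drifts affect the iterates. Multiplying $A$ by a constant changes nothing.

Let $\tau=\log A$. For a time interval $I$, its *length* $|I|$ is the increment of $\tau$, and its *mass* $T(I)$ is the increment of $T$. Let $n(I)$ be one plus the number of kicks that contribute positive mass to $I$. Merging adjacent drifts, $I$ contains at most $n(I)$ drifts.

### 3.2 Profiles and Propositions

We work in the Sobolev space $\mathcal H=H^2(\mathbb R)$ and pass to finite dimension at the end. Let $e_s\in\mathcal H$ represent evaluation at $s$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,-3]$ and 1 on $[-2,\infty)$. Define

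$$\psi(u)=ue^{-u}\chi(u),\qquad B(u)=(1+u)_+e^{-u},\qquad \bar B=\max(B,1/2).$$

Note that $u\psi(u)\ge0$, and that $\psi\le e^{-1}B(\cdot-1)$ with equality at 1.

**Proposition 3.1.** *There are absolute constants $\kappa\ge1$, $\lambda$, $\lambda'$ such that the vectors $a_s=(e_s,-1,\lambda)$ and $\varphi_\theta=(\psi(\cdot-\theta),\lambda')$ have squared norm $\kappa$ and satisfy*

$$\langle a_s,a_{s'}\rangle\ge\kappa\bar B(s'-s),\qquad\langle\varphi_\theta,\varphi_{\theta'}\rangle\ge\kappa\bar B(\theta-\theta').$$

*Proof.* The curves $s\mapsto e_s$ and $\theta\mapsto\psi(\cdot-\theta)$ are Lipschitz and have constant norm. So for any large $\kappa$ we can choose $\lambda,\lambda'$ to give squared norm $\kappa$. Each inner product is then at least $\kappa-C\min(u^2,1)$, where $u$ is the difference of the parameters. Since $1-\bar B(u)\ge c\min(u^2,1)$, a large $\kappa$ suffices. □

Let $\mathcal K$ be the closed convex cone generated by the $a_s$. For $z\in\mathcal H$ and $\xi\in\mathbb R$, put

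$$\Phi(z,\xi)=\tfrac12\|\Pi_{\mathcal K}(z,\xi,0)\|^2 .$$

This function is convex, nonnegative and 1-smooth, and it vanishes at 0. Its gradient consists of the first two components of $\Pi_{\mathcal K}(z,\xi,0)$. In particular, $\partial_\xi\Phi\le0$ everywhere.

**Proposition 3.2.** *If $\xi\ge0$, $z(p)=H\ge0$ and $z\le H\bar B(\cdot-p)$, then $\nabla\Phi(z,\xi)=G\,(e_p,-1)$ with $G=(H-\xi)_+/\kappa$.*

*Proof.* For every $s$ we have $z(s)-\xi\le\kappa G\bar B(s-p)\le\langle Ga_p,a_s\rangle$. Also $\langle(z,\xi,0)-Ga_p,Ga_p\rangle=0$. These two conditions characterize $Ga_p$ as the projection. □

## 4 MAIN RESULTS

**Theorem 4.1.** *Let $N\ge2$ and $L,R>0$, and fix a schedule. There exist a polytope $\mathcal X\subset\mathbb R^N$ of diameter at most $R$, a function $h(x)=\frac12\|x\|^2+\langle b,x\rangle$ minimized over $\mathcal X$ at $x_0=0$, and a convex $L$-smooth $f$ with a global minimizer $x^*\in\mathcal X$, with the following properties. We have $h(x^*)-h(x_0)\le R^2$, and the iterates of (1.1) with exact gradients satisfy*

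$$f(x)-f(x^*)\ge\frac{c\,LR^2}{N\log^{20}N}\qquad\text{for all }x\in\operatorname{conv}\{x_0,\dots,x_N\}.$$

**Remark 4.2.** The instance satisfies condition (3.2) and Assumptions 3.1–3.3 of Xu et al., with $\mu_h=1$ and $M_{h,\mathcal X}\le R^2/2$. The vector $b$ may be large, but this does not make the problem hard. The three-sequence method of Nesterov (2005, Theorem 2) has error at most $4L(h(x^*)-h(x_0))/(N(N+1))$ after $N$ gradient evaluations.

The bound is also not a consequence of having constraints.

**Corollary 4.3.** *For every $N\ge2$, $L,R>0$ and every schedule, the lower bound of Theorem 4.1 holds for some convex $L$-smooth $f$ with $\mathcal X=\mathbb R^N$. Here $h$ is 1-strongly convex with Lipschitz gradient, $\nabla h(x_0)=0$, and the Bregman divergence satisfies $D_h(x^*,x_0)\le R^2$.*

The next result shows that the exponent is optimal. Its proof adapts the unconstrained analyses of Taylor and Bach (2019) and Sebbouh et al. (2021).

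**Theorem 4.4.** *Let $f$ be convex and $L$-smooth on $\mathbb R^d$, and let $x^*$ minimize it over $\mathcal X$. Let $h$ be 1-strongly convex with $h(x^*)-h(x_0)\le R^2$. Choose $A_0=1/2$, $A_k=k(k+1)/2$ for $k\ge1$, and $\eta_k=\min\{1/(2L),\sqrt2R/(\sigma\sqrt N)\}$. Then*

$$\mathbb E f(x_N)-f(x^*)\le\frac{4LR^2+2(f(x_0)-f(x^*))}{N}+\frac{2\sqrt2\,\sigma R}{\sqrt N}.$$

**Remark 4.5.** Consider these problems with initial gap at most $LR^2$ and $\sigma\le LR\sqrt N$. Combine Theorems 4.1 and 4.4 with the classical bound $\Omega(\sigma R/\sqrt N)$ (Nemirovski and Yudin, 1983). Up to logarithmic factors, the best worst-case error of ASMD over all schedules is then $LR^2/N+\sigma R/\sqrt N$. This is the rate of unaccelerated stochastic mirror descent (Lan, 2012).

## 5 THE HARD INSTANCE

We first construct an unnormalized instance with absolute smoothness constant. Set

$$\Lambda=\lceil\log_2N\rceil+3,\qquad\delta=1/\Lambda,\qquad K=C_1\Lambda^3,\qquad T_0=C_2N\Lambda^{16},\qquad T_1=4^\Lambda T_0 .$$

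The absolute constants $C_1$ and then $C_2$ are chosen sufficiently large.

A scalar coordinate can hold the error at a fixed level until a limited amount of mass has passed. Before that happens, we use an interval with large steps to start a new coordinate that can hold the error for longer.

### 5.1 Choosing the Windows

Call an interval *giant* if it has length at most $\delta$ and mass at least $T_1$. Let $t_*$ be the first starting time of a giant interval, or the end of the schedule if there is none.

**Lemma 5.1.** *There are $m\le3\Lambda^2$, times $c_j$ and intervals $I_j$ occurring in the order $c_0,I_1,c_1,\dots,I_m,c_m,t_*$, and levels $r_0=1$, $r_1,\dots,r_m\ge1$, with $T(c_0)\le2T_0$ and $\tau(t_*)\le\tau(c_m)+2$. Let $t_j$ be the end of $I_j$, and let $S_j$ be the mass from the start of $I_j$ to $c_j$. For $1\le j\le m$:*

*(a) $|I_j|\le\delta$, $\ \tau(t_j)\le\tau(c_{j-1})+1$, and $\tau(c_j)\ge\tau(t_j)+\delta$;*

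*(b) $T(I_j)\ge T_0\,n(I_j)/(4N)$ and $r_{j-1}\,n(I_j)\le16N$;*

*(c) $r_jS_j\le128\Lambda^2r_{j-1}T(I_j)$.*

The proof is in Appendix B.1.

### 5.2 The Objective and the Constraint Set

Put $\varepsilon=10^{-5}$, $\delta'=2\varepsilon\delta$, and

$$\rho_j=e^{-6}\delta\sqrt{r_j},\qquad W_0=2\sqrt{T_0},\qquad W_{j+1}=\frac{K\rho_j}{4\delta'},\qquad\beta_j=\frac{\sqrt{r_j}}{W_j}.$$

By (c), $r_{j+1}\le128\Lambda^2r_j$. Since $W_{j+1}\ge K\sqrt{r_j}$, all $\beta_j$ are at most 1.

The set $\mathcal X$ is a product of convex blocks, each containing 0:

- scalar blocks $\xi_j\in[0,W_j]$ for $0\le j\le m$;
- wave blocks $z_j\in\mathcal Z_j\subset\mathcal H\times\mathbb R$ for $0\le j<m$, whose last coordinate is ignored by $f$;
- a final block $w\in\mathcal W\subset\mathbb R^N$.

With $z_m=0$ and $\xi_{m+1}=N^{-1/2}\sum_iw_i$, define

$$f=\sum_{j=0}^mf_j+\tfrac12\|w\|^2,\qquad f_j=\Phi(z_j+\beta_j\xi_j\psi,\ \xi_{j+1})+\tfrac12(\beta_j\xi_j)^2. \tag{5.1}$$

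Then $f$ is convex and $C$-smooth, and its minimum is $f(0)=0$. For $h=\frac12\|\cdot\|^2+\langle b,\cdot\rangle$, the velocity $\Pi_{\mathcal X}(y-b)$ is computed block by block.

We choose the blocks in chronological order. Each new block has zero velocity before the interval in which it is used, so it does not change the earlier trajectory.

To *launch* $\xi_{j+1}$ at time $t$ means to set its component of $b$ equal to its component of $y(t)$. While $\xi_{j+1}$ and all later blocks are zero, this component of $y$ is nondecreasing, because $\partial_\xi\Phi\le0$. So the velocity of $\xi_{j+1}$ is indeed zero before the launch.

Before $I_{j+1}$ we will have $z_j=0$ and $\xi_{j+1}=0$. Proposition 3.2 then applies with $p=1$ and gives

$$0\le\partial_{\xi_j}f_j\le2\beta_j^2W_j. \tag{5.2}$$

With $t_0=0$, we prove by induction:

**(H$_j$)** The velocity of $\xi_j$ equals $W_j$ on $[t_j,c_j]$.

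For $j=0$, set the $\xi_0$-component of $b$ to $-2W_0$. By (5.2), the $\xi_0$-component of $y-b$ stays above $2W_0-2\beta_0^2W_0\cdot2T_0=W_0$ until $c_0$. This gives (H$_0$), and $\xi_0=W_0$ on $[0,c_0]$.

Velocities are nonnegative, so $A\xi_j$ never decreases. Hence (H$_j$) and (a) imply

$$\beta_j\xi_j\ge e\rho_j\quad\text{whenever}\quad\tau(t_j)+\delta\le\tau\le\tau(c_j)+4. \tag{5.3}$$

For $j=0$ the lower restriction on $\tau$ is not needed. In particular, (5.3) holds throughout $I_{j+1}$.

### 5.3 The Induction Step

Assume (H$_j$) with $j<m$. Choose $I'\subset I_{j+1}$ of length at most $\varepsilon\delta$ and mass at least $\varepsilon T(I_{j+1})$. Normalize $A=1$ at its start, so that $A$ increases by at most $\delta'$ on $I'$. Split $I'$ into three consecutive parts of equal mass $M$. By (b),

$$M\ge c\,C_2\Lambda^{16}\,n(I_{j+1}). \tag{5.4}$$

*Case 1: $A$ increases by at most $\delta'/K$ on the middle part.* Take $\mathcal Z_j=\{0\}$ and launch $\xi_{j+1}$ at the start of the middle part. On that part, $\xi_{j+1}\le W_{j+1}\delta'/K=\rho_j/4$. By (5.3) and Proposition 3.2, we have $-\partial_{\xi_{j+1}}f_j\ge\rho_j/(4\kappa)$ there.

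*Case 2: $A$ increases by more than $\delta'/K$ on the middle part.* Launch $\xi_{j+1}$ at the start of the third part, and use the following lemma, proved in Appendix B.2.

**Lemma 5.2.** *In Case 2, one can choose $\mathcal Z_j$, of squared diameter at most $C\Lambda^{14}N$, and the $z_j$-component of $b$ so that $z_j=0$ before $I'$, and on the third part*

$$-\partial_{\xi_{j+1}}f_j\ge(K\rho_j/2-\xi_{j+1})/\kappa .$$

Since $\xi_{j+1}\le W_{j+1}\delta'=K\rho_j/4$ on the third part, we again get $-\partial_{\xi_{j+1}}f_j\ge\rho_j/(4\kappa)$ on a part of mass $M$.

In both cases, between the launch and $t_{j+1}$, the term $f_j$ raises the $\xi_{j+1}$-component of $y$ by at least $\Gamma=\rho_jM/(4\kappa)$. It never lowers that component. By (5.4), $\Gamma\ge2W_{j+1}$. By (c) and the choice of $C_1$,

$$\Gamma W_{j+1}\ge cK\delta\,r_jT(I_{j+1})\ge4r_{j+1}S_{j+1}.$$

By (5.2), the term $f_{j+1}$ lowers the component by at most $2r_{j+1}S_{j+1}/W_{j+1}\le\Gamma/2$ before $c_{j+1}$. So the component of $y-b$ is at least $\Gamma/2\ge W_{j+1}$ on $[t_{j+1},c_{j+1}]$. This proves (H$_{j+1}$).

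### 5.4 A Giant Interval

If there is no giant interval, take $\mathcal W=\{0\}$. Otherwise let $I_*$ be a giant interval starting at $t_*$, and put

$$\varrho=\tfrac12e^{-6}\sqrt N,\qquad\mathcal W=\Big\{w\ge0:\ \sum_iw_i\le\varrho\Big\}.$$

Let $\gamma(t)=N^{-1/2}\int_{t_*}^t(-\partial_{\xi_{m+1}}f_m)\,\mathrm dT$. This function is nondecreasing. Choose $b$ so that the $w_i$-component of $y-b$ is

$$\gamma(t)-i\varrho-\int_0^tw_i\,\mathrm dT .$$

Then $w=0$ up to $t_*$. On $I_*$ we have $\xi_{m+1}\le\frac12e^{-6}\delta\le\rho_m/2$. By (5.3) and Proposition 3.2, after $I_*$,

$$\gamma\ge\frac{\rho_mT_1}{2\kappa\sqrt N}\ge(N+1)\varrho .$$

Call $i$ *unused* if the velocity of $w_i$ has been zero in all earlier drifts. Its component of $y-b$ is then $\gamma-i\varrho$. Projection onto $\mathcal W$ subtracts a common nonnegative threshold and takes positive parts. The components of two unused indices differ by at least $\varrho$, so at most one of them receives positive velocity in a given drift.

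Hence an unused index exists before each of the $N$ drifts. After $I_*$ its component is at least $\varrho$, which forces the velocities to sum to $\varrho$. Therefore

$$\xi_{m+1}\ge c\quad\text{once }\tau\text{ has increased by 1 after }I_*. \tag{5.5}$$

### 5.5 Proof of Theorem 4.1

By Lemma 5.1, the time ranges in (5.3) and (5.5) cover the whole run. So the linear functional

$$\mathcal L=\sum_{j=0}^m\beta_j\xi_j+\xi_{m+1}$$

is at least $c\delta$ at every iterate, and hence on their convex hull. On that hull, (5.1) and Cauchy–Schwarz give

$$f\ge\frac{\mathcal L^2}{2(m+2)}\ge c\Lambda^{-4}.$$

We have $W_0^2\le CN\Lambda^{16}$, and $W_{j+1}^2\le CK^2r_j\le C\Lambda^6N$ by (b). With Lemma 5.2 and $m\le3\Lambda^2$, the squared diameter of $\mathcal X$ is at most $CN\Lambda^{16}$. For $x^*=0$ we also have $h(x^*)-h(x_0)=\frac32W_0^2\le CN\Lambda^{16}$.

Replace $\mathcal X$ by $\operatorname{conv}\{0,v_0,\dots,v_{N-1}\}$, and restrict $f$ and $h$ to its span, which has dimension at most $N$. The iterates are unchanged, because each $v_k$ is still the projection. Pad to dimension $N$ with ignored coordinates, and translate $x_0$ to the origin.

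Finally, let $L_0$ be the absolute smoothness constant of (5.1). Apply the construction to the steps $\eta_kL/L_0$, and multiply $f$ by $L/L_0$. Rescaling space to the radius $R$ gives error at least $cLR^2/(N\Lambda^{20})$. □

## 6 CONCLUSIONS

Over the problem class of Xu et al., predetermined tuning of ASMD gains at most a polylogarithmic factor over the deterministic rate $1/N$. Their third sequence, or some other change to the algorithm, is therefore necessary for acceleration.

We have not optimized the power of the logarithm, and we do not know whether it can be removed. The proof does not cover randomized or adaptive schedules. It also uses the linear term in $h$, so the case $b=0$ with general constraints remains open.

## A Proofs of the Remaining Main Results

### A.1 Proof of Corollary 4.3

Take the instance of Theorem 4.1, for which $h(0)=h^*(0)=0$. For $0<\epsilon<1$, define $h_\epsilon$ through

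$$h_\epsilon^*=(1-\epsilon)h^*+\tfrac\epsilon2\|\cdot\|^2 .$$

This function is 1-smooth and $\epsilon$-strongly convex, and its gradient vanishes at 0. So $h_\epsilon$ is 1-strongly convex and smooth on $\mathbb R^N$, with $h_\epsilon(0)=0$ and $\nabla h_\epsilon(0)=0$. By convexity of conjugation,

$$D_{h_\epsilon}(x^*,0)=h_\epsilon(x^*)\le(1-\epsilon)h(x^*)+\tfrac\epsilon2\|x^*\|^2\le R^2.$$

The finitely many iterates depend continuously on $\epsilon$. For small $\epsilon$, the lower bound therefore holds with $c/2$ in place of $c$. □

### A.2 Proof of Theorem 4.4

Write $\eta=\eta_k$, $g^*=\nabla f(x^*)$ and $\Delta_k=\mathbb Ef(x_k)-f(x^*)$. The point $v_k$ minimizes $h+\eta\sum_{i\le k}\langle g_i,\cdot\rangle$ over $\mathcal X$. Strong convexity and telescoping give

$$\eta\sum_{k<N}\langle g_{k+1},v_{k+1}-x^*\rangle\le R^2-\tfrac12\sum_{k<N}\|v_{k+1}-v_k\|^2 .$$

Also $\sum_{k<N}\langle g^*,v_k-v_{k+1}\rangle\le\langle g^*,x_0-x^*\rangle\le\Delta_0$. Young's inequality then yields

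$$\sum_{k<N}\langle g_{k+1},v_k-x^*\rangle\le\frac{R^2}\eta+\Delta_0+\frac\eta2\sum_{k<N}\|g_{k+1}-g^*\|^2 .$$

By smoothness and the optimality of $x^*$, we have $\mathbb E\|g_{k+1}-g^*\|^2\le\sigma^2+2L\Delta_{k+1}$.

Since $v_k=x_{k+1}+\frac k2(x_{k+1}-x_k)$, convexity bounds the expectation of the $k$th term on the left from below by $\Delta_{k+1}+\frac k2(\Delta_{k+1}-\Delta_k)$. Using $\eta L\le1/2$ and telescoping,

$$\tfrac N2\Delta_N\le R^2/\eta+\Delta_0+N\eta\sigma^2/2 .$$

Substituting $\eta$ proves the claim. □

## B Technical Lemmas

### B.1 Proof of Lemma 5.1

Replace the schedule after $t_*$ by an infinite drift. Every interval of length at most $\delta$ now has mass less than $T_1$, so the total mass is less than $NT_1$.

We proceed in rounds. A round starts with a time $t^\circ$ and a number $S\ge\max(T_0,T(t^\circ))$. If $I_j$ is the last interval chosen so far, we maintain

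$$\tau(t^\circ)\ge\tau(t_j)+\delta,\qquad2S\le128\Lambda^2r_{j-1}T(I_j). \tag{B.1}$$

Consequently, any time $t$ with $\tau(t)\ge\tau(t_j)+\delta$ and $T(t)\le2S$ can serve as $c_j$, with $r_j=1$. Initially $t^\circ=0$ and $S=T_0$, and any time with $T\le2T_0$ can serve as $c_0$.

If $T$ never reaches $2S$, stop. Otherwise let $q_0$ be the first time with $T=2S$. For $i\ge1$, let $q_i$ be the last time with $\tau=\tau(q_0)+i\delta$. Let $i\ge0$ be the least index with $T(q_{i+1})\le4T(q_i)$. We have $i<\Lambda$, since otherwise $[q_{\Lambda-1},q_\Lambda]$ would have mass above $T_1$.

The next round will start from $t^\circ=q_{i+1}$ with $S'=T(q_{i+1})\ge2S$.

*Suppose $i\ge1$.* Put $c_j=q_0$ and $I_{j+1}=[q_{i-1},q_i]$. Its mass is at least $\frac34T(q_i)\ge\frac3{16}S'\ge\frac38S$, and also at least $\frac34T(q_0)\ge T_0$. Since $n(I_{j+1})\le2N$, this gives (b) and the new (B.1). The first two conditions in (a) hold because $i\delta\le1$.

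*Suppose $i=0$,* so that $S'\le8S$. The interval $[t^\circ,q_0]$ has mass between $S$ and $2S$. Cut it according to the strips $\tau\in[l\delta,(l+1)\delta)$, $l\in\mathbb Z$. Each kick lies in one strip, so the pieces $I$ of positive mass satisfy $\sum n(I)\le2N$.

Discard the pieces with $T(I)<Sn(I)/(4N)$. The remaining pieces have total mass at least $S/2$, and each has mass in $[S/(2N),2S]$. Classify them by the parity of $l$ and by dyadic mass. There are at most $2\Lambda$ classes. So some class consists of $k$ pieces with masses in $[\mu,2\mu)$, where

$$k\mu\ge S/(8\Lambda),\qquad S/(2N)\le\mu\le2S.$$

Pieces in this class are separated by length at least $\delta$. Each satisfies the first part of (b), and has $n(I)\le8N\mu/S$.

- If $k<\Lambda$, let $I_{j+1}$ be any piece of the class, and let $c_j$ be its start. Since $\mu\ge S/(8\Lambda^2)$, the new (B.1) holds. The second part of (b) holds because $r_j=1$.
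- If $k\ge\Lambda$, form $\lfloor k/\Lambda\rfloor$ disjoint groups of $\Lambda$ consecutive pieces. One group spans mass at most $4\Lambda S/k\le32\Lambda^2\mu$. Use its pieces as $I_{j+1},\dots,I_{j+\Lambda}$. For $0\le l<\Lambda$, let $c_{j+l}$ be the start of $I_{j+l+1}$, and put $r_{j+l}=\min(2^l,2S/\mu)$. Levels at most double, so (c) holds within the group. The cap $2S/\mu$ gives the second part of (b). Since $2^{\Lambda-1}\ge4N$, the last level equals $2S/\mu$, which gives the new (B.1).

The number $S$ at least doubles in each round. So there are at most $\log_2(N4^\Lambda)\le3\Lambda$ rounds, and at most $3\Lambda^2$ intervals.

When the procedure stops, let $I_j$ be the last interval chosen. If there is none, or if $\tau(t_*)\ge\tau(t_j)+\delta$, put $m=j$, $c_m=t_*$ and $r_m=1$. Otherwise discard $I_j$ and put $m=j-1$. In that case $c_m\le t_*$, because $I_j$ has positive mass, and $\tau(t_*)\le\tau(c_m)+1+\delta$. □

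### B.2 Proof of Lemma 5.2

Write $n=n(I_{j+1})$. Let $H_0\in[\rho_j,\sqrt{r_j}]$ be the value of $\beta_j\xi_j/e$ at the start of $I'$. Let $\alpha\in[0,\sqrt{r_j}]$ be $\beta_j$ times the velocity of $\xi_j$. Our constants give

$$\int_{I'}\alpha\,\mathrm dA\le\sqrt{r_j}\,\delta'\le H_0/100. \tag{B.2}$$

Put $V=8K^2\sqrt n\,H_0/\delta'$. Then $V\ge2\sqrt{r_j}$, and $V^2\le C\Lambda^{14}N$ by (b).

Cut the first part of $I'$ into $\lceil800K^2\sqrt n\rceil$ pieces, on each of which $A$ increases by at most $H_0/(100V)$. One piece $I''$ has mass at least $cM/(K^2\sqrt n)$.

We prescribe the velocity of $z_j$ from the start of $I''$ to the end of $I'$, while all other blocks follow (3.1). We then show that the prescribed velocity is a projection.

**Step 1: the prescribed motion.** Before $I''$ the velocity is zero. Afterwards it is $\tilde V\varphi_\theta$ with $\tilde V=\min(V,Z/\kappa)$. The state variables start at $\theta=2$ and $Z=0$, and they change only during kicks.

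Let $P=A(z_j+\beta_j\xi_j\psi)\in\mathcal H$. The position $\theta$ will be nondecreasing. So for $u\ge-2$ we can write

$$P(\theta+u)=(P_1u+P_0)e^{-u}.$$

At the start of $I''$, we have $P_0=2P_1$ and $P_1\ge H_0/e$. During drifts,

$$\mathrm dP_1=(\tilde V+\alpha e^{-\theta})\,\mathrm dA,\qquad\mathrm dP_0=\alpha\theta e^{-\theta}\,\mathrm dA. \tag{B.3}$$

Define the lag $\ell=1-P_0/P_1$, the peak position $p=\theta+\ell$, and the height $H=P_1e^{-\ell}$. Then

$$P(s)=H(1+s-p)e^{-(s-p)}\quad(s\ge\theta-2),\qquad P_0=He^\ell(1-\ell)\le H. \tag{B.4}$$

During a kick, $P$, $p$ and $H$ are fixed. Let $G=(H/A-\xi_{j+1})_+/\kappa$ and $\mathrm d\omega=G\,\mathrm dT$. The rule has two modes:

- While $\ell\le0$, keep $\theta$ fixed and set $\mathrm dZ=-\psi(\ell)\,\mathrm d\omega$.
- While $\ell>0$, keep $Ze^\ell(1-\ell)$ fixed and set $\mathrm d(Ze^\ell)=-\mathrm d\omega$. We call this *turning*. It decreases $\ell$ and increases $\theta$, and it stops if $\ell$ reaches 0.

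**Step 2: invariants.** Put $J=P_0Z$ and $Q=P_1e^{-\ell_+}$. As long as $-1\le\ell<1$, we have $p\ge1$ and $Q\le H\le eQ$. Moreover, both $J$ and $Q$ are nondecreasing:

- For $J$, use (B.3) in drifts, the sign of $\psi$ in the first mode, and (B.4) in turning.
- The quantity $Q$ is constant in kicks. In drifts it equals $P_1$ when $\ell\le0$. When $\ell>0$ it equals $H$, and

$$\mathrm dH=(\tilde V\psi(\ell)+\alpha\psi(p))\,\mathrm dA\ge0. \tag{B.5}$$

In particular $Q\ge H_0/e$.

On $I''$, the coefficient $P_1$ grows by at most $H_0/50$, and $P_0$ does not decrease. So $\ell\le-1/2$ on $I''$, and no turning occurs there. Also $G\ge cH_0$ on $I''$. Hence, from the end of $I''$ onward,

$$J\ge cH_0^2M/(K^2\sqrt n)>0. \tag{B.6}$$

Thus $Z>0$ whenever turning is required, and the rule is well defined.

The bounds $-1\le\ell<1$ persist. The upper one holds because $P_0>0$. The lower one says $2P_1-P_0\ge0$. Before any turning, $\theta=2$ and this quantity is nondecreasing by (B.3). At the end of any turning it is at least $P_1\ge H_0/e$. Subsequent drifts reduce it by at most $H_0/100$, by (B.2).

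Next we check that $P\le H\bar B(\cdot-p)$. For $s\ge\theta-2$ this follows from (B.4). If $s<\theta-2$, then $P(s)\le0$ either at the start of $I''$ or at the moment when $\theta-2$ passed $s$, again by (B.4). Since then, the wave has contributed nonpositive values at $s$. The term $\alpha\psi$ has contributed at most $H_0/100\le H/2$.

Proposition 3.2 now shows that the $z_j$-gradient of $f$ is $Ge_p$, and that $\partial_{\xi_{j+1}}f_j=-G$.

**Step 3: the motion is a projection.** Let $\Theta$ be the finite set consisting of 2 and the values that $\theta$ takes during drifts in $I'$. Put

$$\mathcal Z_j=\operatorname{conv}\big(\{0\}\cup\{V\varphi_{\theta'}:\theta'\in\Theta\}\big).$$

Its squared diameter is at most $4\kappa V^2\le C\Lambda^{14}N$.

In this step, $y$ and $b$ denote their $z_j$-components. For $\theta'\in\Theta$, define

$$E(\theta')=\langle y,\varphi_{\theta'}\rangle-ZB(\theta-\theta').$$

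This is constant in drifts. In kicks, $\mathrm d\langle y,\varphi_{\theta'}\rangle=-\psi(p-\theta')\,\mathrm d\omega$. There are three cases.

- If $\theta'\ge\theta+1$, the second term of $E$ vanishes and $p<\theta'$. So $\mathrm dE\ge0$.
- If $\theta'<\theta+1$ and we are turning, put $u=p-\theta'>-1$. Then $ZB(\theta-\theta')=(Ze^\ell u+Ze^\ell(1-\ell))e^{-u}$. So $\mathrm dE=0$.
- If $\theta'<\theta+1$ and $\ell\le0$, then $p-\theta'\ge-2$. A direct calculation gives $\mathrm dE=(\theta'-\theta)(1-\ell)e^{-(p-\theta')}\,\mathrm d\omega$.

Thus $E(\theta')$ is nondecreasing while $\theta<\theta'$, constant while $\theta=\theta'$, and nonincreasing afterwards. Let $q(\theta')$ be its maximum over the prescribed period.

Distinct translates of $\psi$ are linearly independent, as the Fourier transform shows. So we can choose $b$ with $\langle b,\varphi_{\theta'}\rangle=q(\theta')$ for all $\theta'\in\Theta$. In every drift of the prescribed period,

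$$\langle y-b,\varphi_{\theta'}\rangle\le ZB(\theta-\theta'),\qquad\text{with equality at }\theta'=\theta. \tag{B.7}$$

For $v=\tilde V\varphi_\theta$, Proposition 3.1 and (B.7) give

$$\langle y-b-v,V\varphi_{\theta'}\rangle\le V(Z-\kappa\tilde V)=\tilde V(Z-\kappa\tilde V)=\langle y-b-v,v\rangle .$$

The last quantity is nonnegative, which covers the vertex 0. Hence $v=\Pi_{\mathcal Z_j}(y-b)$.

Before $I''$, the $z_j$-gradient is a nonnegative multiple of $e_1$, and $\psi(1-\theta')\le0$. So $\langle y-b,\varphi_{\theta'}\rangle$ is nondecreasing up to the start of $I''$, where it is at most 0. The projection is therefore zero before $I''$. This shows that the prescribed motion is the true motion of the algorithm.

**Step 4: the height grows.** Suppose that $Q\le KH_0$ at the end of the middle part. Then $P_0\le H\le eKH_0$ throughout that part. By (B.6) and (5.4), for large $C_2$,

$$Z=J/P_0\ge cH_0M/(K^3\sqrt n)\ge\kappa V .$$

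So $\tilde V=V$ on the middle part.

Let $D=P_1-P_0=P_1\ell$. Initially $D\ge-KH_0$. In drifts, $\mathrm dD\ge\frac V2\,\mathrm dA$, by (B.3) and $V\ge2\sqrt{r_j}$. A kick leaves $D$ unchanged if $D\le0$, and keeps it nonnegative otherwise. So $D\ge0$ from the time $A$ has increased by $2KH_0/V\le\delta'/(2K)$.

By the assumption of Case 2, the rest of the middle part increases $A$ by at least $\delta'/(2K)$. It does so in at most $n$ drifts.

Consider one of these drifts. After $A$ has increased by $a$ in it, $D\ge Va/2$. By (B.5) and $H\psi(\ell)=De^{-2\ell}$,

$$\mathrm d(H^2)\ge2VDe^{-2}\,\mathrm dA\ge e^{-2}V^2a\,\mathrm da .$$

So a drift of total size $a$ raises $H^2$ by at least $V^2a^2/(2e^2)$, and kicks leave $H$ unchanged. Summing and applying Cauchy–Schwarz, at the end of the middle part

$$Q^2=H^2\ge\frac{V^2}{2e^2n}\Big(\frac{\delta'}{2K}\Big)^2=\frac8{e^2}K^2H_0^2>K^2H_0^2 .$$

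This contradicts the supposition.

Since $Q$ is nondecreasing, $H\ge Q>KH_0\ge K\rho_j$ throughout the third part. There $A\le2$, so

$$-\partial_{\xi_{j+1}}f_j=G\ge(K\rho_j/2-\xi_{j+1})/\kappa .\qquad\square$$
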